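# Local Optimality Suffices for CyclOT: Recovering Quadratic Optimal Transport Maps via Second-Order Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

CyclOT learns forward and reverse transport maps by combining a quadratic action, adversarial endpoint matching and cycle consistency. Its recovery theorem concerns exact global minimizers of a population objective. We show that global optimality is unnecessary. For smooth networks and training laws that cover the domain, every approximately stationary pair of generators with boundedly many directions of negative curvature is uniformly close to a pair of convex gradients that nearly invert each other. If the discriminators are stationary to first order and the generators respect the domain, the pair recovers both Brenier maps at an explicit rate. The result covers finite samples and the non-saturating loss. For sufficiently wide generators and the minimax loss, it implies that spurious fixed points of alternating descent–ascent are linearly unstable. Without smoothness or coverage, we prove recovery for approximate $L^2$-local minimizers of the original objective. We also show that, for uniformly dense generator classes and distinct positive densities, the global minimizers assumed in the original theorem do not exist at small action weights and large discriminator levels.

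## 1 Introduction

Unpaired translation, domain adaptation and single-cell modeling all ask for a map between two distributions that are known only through samples. Quadratic optimal transport (OT) singles out one such map, the gradient of a convex function [2]. Xu et al. [1] recently proposed CyclOT, which learns this map and its inverse from an adversarial loss, a cycle loss, and a transport cost with a small weight $\lambda$. Their main result [1, Theorem 4.4] states that global minimizers of the population objective, assumed to exist, approach the two Brenier maps as the discriminators grow and $\lambda\to0$.

Gradient training does not certify global optimality. As Xu et al. point out, their theorem gives no rate and does not address local minima, finite samples, or the non-saturating loss used by their algorithm. We treat these four questions by replacing global minimality with conditions on first and second derivatives.

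The key observation is that the cycle loss is a composition, so its second variation contains a derivative of the perturbation. Unless the maps are nearly constant, a reconstruction error therefore creates many oscillatory directions of negative curvature, whatever the discriminators are. Once this error is excluded, the first variation forces the maps to be gradients. A second family of directions then forces their potentials to be convex.

### 1.1 Our contributions

1. **Recovery from stationarity.** Theorem 4.5 bounds the distance to the Brenier pair using local quantities, with no comparison to an optimal value. For bounded densities, the contribution of $\lambda$ is $O(\lambda^{1/4})$. Finite networks meeting the hypotheses exist for every pair of absolutely continuous marginals (Proposition 4.6).

2. **Recovery from local minimality in the original setting.** Theorem 4.7 strengthens [1, Theorem 4.4] for the same objective, measures and network classes. It allows approximate local minimizers. At exact minimizers it improves the cycle bound $\lambda W_2^2(\mu_0,\mu_1)$ to zero.

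3. **Instability of spurious equilibria.** Corollary 4.8 applies in parameter space to local Nash equilibria, nondegenerate local minimax points, and linearly stable fixed points at arbitrary step sizes.

4. **Non-attainment.** Proposition 5.1 shows that, for uniformly dense generator classes, the attainment hypothesis of [1] fails for every pair of distinct positive densities.

### 1.2 Related work

**Guarantees for neural optimal transport.** Besides [1], the closest result is the consistency theorem of González-Sanz et al. [3] for global minimizers of a Lipschitz GAN with a transport cost. Makkuva et al. [4] bound the error by duality gaps. Selitskiy and Millard [5] bound it by an objective gap and the marginal error. All of these require information about a global optimum. We know of no earlier recovery theorem for a cycle-consistent adversarial objective that uses only derivatives.

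**Stability of Brenier maps.** Mérigot [6] proved $W_1^{1/4}$ stability for bounded source densities, and Letrouit's example [8] shows that this exponent is sharp for $d\ge2$. Ford [7] treats perturbations of both marginals, and Wang and Wang [9] treat $L^p$ densities. Lemma 4.3 is a version of these estimates, proved by the same Fenchel-gap method, and we claim no novelty for it. Our task is to show that stationary networks are nearly convex gradients, so that such an estimate applies.

**Cycle consistency.** Moriakov et al. [12] describe the exact solutions of CycleGAN. Guo et al. [13] prove a local-to-global result for a restricted cycle-consistent autoencoder. Chu et al. [11] observed that generators can hide their input in small perturbations of their output. Lemma 4.4 makes this mechanism rigorous.

**Critical points and games.** Critical points of the quadratic cost under measure-preserving rearrangements are known to be gradients [10]. Stable points of descent–ascent need not be local Nash or local minimax points [14, 15], which is why we allow some negative curvature. Our oscillatory tests follow the classical proof of the Legendre–Hadamard condition, and Theorem 4.7 uses the chattering construction of relaxed control. Adding noise to make supports overlap is standard in adversarial training [19].

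### 1.3 Organization

Section 2 fixes notation, and Section 3 defines stationarity. Section 4 proves the recovery theorems. Section 5 treats non-attainment and the role of the hypotheses. Auxiliary proofs are in the appendix.

## 2 Problem Setup & Notation

### 2.1 Quadratic optimal transport

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with nonempty interior and diameter $\mathsf d$. Let $\mu_0,\mu_1$ be probability measures on $\mathcal X$ with densities $\rho_0,\rho_1$. Write $T^\star,S^\star$ for the forward and reverse Brenier maps, and set $W=W_2(\mu_0,\mu_1)$.

By Brenier's theorem and Kantorovich duality [2, 18], $T^\star=\nabla u$ and $S^\star=\nabla v$ for Lipschitz convex functions on $\mathbb R^d$ satisfying
$$
u(x)=\max_{y\in\mathcal X}\{x\cdot y-v(y)\},\qquad v(y)=\max_{x\in\mathcal X}\{x\cdot y-u(x)\}.\tag{2.1}
$$
Moreover, $u(x)+v(T^\star(x))=x\cdot T^\star(x)$ for $\mu_0$-almost every $x$.

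Fix a closed ball $\mathbb B$, centered at the origin, whose interior contains $\mathcal X$. We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $\mathcal X$ and $\mathbb B$. Euclidean and operator norms are denoted by $|\cdot|$, and $\nabla f$ is the Jacobian of $f$. We set
$$
\|\phi\|_{C^j}=\max_{0\le i\le j}\ \sup_{\mathbb B}|\nabla^i\phi| .
$$
The norm of a pair of functions is the larger of the two norms.

Our rates use the modulus
$$
\Omega(t)=\inf_{M\ge1}\Big\{(Mt)^{1/4}+\mu_0(\rho_0>M)^{1/2}+\mu_1(\rho_1>M)^{1/2}\Big\}.
$$
It always tends to zero with $t$. If both densities are bounded by $M\ge1$, then $\Omega(t)\le(Mt)^{1/4}$.

### 2.2 Bidirectional learning problem

For a discriminator $D$ with values in $(0,1)$, let
$$
\Phi_{P,Q}(D)=\log2+\tfrac12\int\log(1-D)\,dP+\tfrac12\int\log D\,dQ .
$$
Its unrestricted supremum is the Jensen–Shannon divergence $\operatorname{JSD}(P,Q)$. Its supremum over a class $\mathcal D_m$ is denoted by $\widehat{\operatorname{JSD}}_m(P,Q)$.

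The objective of [1] is $\mathcal E_{\lambda,m}=\lambda\mathcal A+\widehat{\mathcal B}_m+\mathcal C$, minimized over generator classes $\mathcal F\times\mathcal G$, where
$$
\begin{aligned}
\mathcal A(f,g)&=\tfrac12\|f-\mathrm{Id}\|^2_{L^2(\mu_0)}+\tfrac12\|g-\mathrm{Id}\|^2_{L^2(\mu_1)},\\
\widehat{\mathcal B}_m(f,g)&=\widehat{\operatorname{JSD}}_m(f_\#\mu_0,\mu_1)+\widehat{\operatorname{JSD}}_m(g_\#\mu_1,\mu_0),\\
\mathcal C(f,g)&=\|g\circ f-\mathrm{Id}\|^2_{L^2(\mu_0)}+\|f\circ g-\mathrm{Id}\|^2_{L^2(\mu_1)}.
\end{aligned}
$$

The classes constructed in [1, Section 4.1] have the following property.

**(U)** The classes $\mathcal F,\mathcal G$ are uniformly dense in $C(\mathcal X;\mathcal X)$. The classes $\mathcal D_m$ increase, contain the constant $1/2$, and have dense union in $C(\mathcal X;(0,1))$. For each $m$, the sets $\{\log D:D\in\mathcal D_m\}$ and $\{\log(1-D):D\in\mathcal D_m\}$ are compact in $C(\mathcal X)$.

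Under (U), we use three facts from [1]. They are Proposition 4.3 there and Steps 2 and 3 of the proof of Theorem 4.4.

- **(F1)** Each $\widehat{\operatorname{JSD}}_m$ is continuous under weak convergence.
- **(F2)** If $m_j\to\infty$ and $\widehat{\operatorname{JSD}}_{m_j}(P_j,Q)\to0$, then $W_2(P_j,Q)\to0$.
- **(F3)** If $f_j:\mathcal X\to\mathcal X$ satisfy $W_2((f_j)_\#\mu_0,\mu_1)\to0$ and $\limsup_j\|f_j-\mathrm{Id}\|_{L^2(\mu_0)}\le W$, then $f_j\to T^\star$ in $L^2(\mu_0)$. The same holds in the reverse direction.

## 3 Proposed Framework

### 3.1 Training states

Let $\nu_0,\nu_1$ be the probability measures on $\mathcal X$ used in training. They may differ from $\mu_0,\mu_1$ and may have atoms.

A *state* consists of $C^3$ maps $f,g:\mathbb R^d\to\mathbb R^d$ with $f(\mathcal X)\cup g(\mathcal X)\subset\mathbb B$, together with $C^3$ discriminators $D^1,D^0:\mathbb R^d\to(0,1)$. We allow either the non-saturating loss or the minimax loss, given respectively by
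$$
(h,k)=\big(-\tfrac12\log D^1,\,-\tfrac12\log D^0\big),\qquad
(h,k)=\big(\tfrac12\log(1-D^1),\,\tfrac12\log(1-D^0)\big).
$$
With the discriminators held fixed, the generators descend
$$
\begin{aligned}
\mathcal L(f,g)={}&\int\Big[\tfrac\lambda2|f(x)-x|^2+h(f(x))+|g(f(x))-x|^2\Big]d\nu_0(x)\\
&+\int\Big[\tfrac\lambda2|g(y)-y|^2+k(g(y))+|f(g(y))-y|^2\Big]d\nu_1(y).
\end{aligned}
$$

### 3.2 Local diagnostics

A *test pair* is a pair $Z=(U,V)$ of $C^2$ vector fields on $\mathbb R^d$. Let $\mathcal L'(Z)$ and $\mathcal L''(Z)$ be the first and second derivatives of $t\mapsto\mathcal L(f+tU,g+tV)$ at $t=0$.

**Definition 3.1.** A state is *$(\sigma,p)$-stationary* if:

1. $|\mathcal L'(Z)|\le\sigma\|Z\|_{C^2}$ for every test pair $Z$;
2. for any test pairs $Z_0,\dots,Z_p$ there is a unit vector $c\in\mathbb R^{p+1}$ such that
$$
\mathcal L''\Big(\sum_ic_iZ_i\Big)\ge-\sigma\max_i\|Z_i\|_{C^2}^2 .
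$$

The case $p=0$ is approximate second-order stationarity. Larger $p$ permits $p$ directions of negative curvature.

For the discriminators we use only first derivatives. Define
$$
\zeta_1=\tfrac12\sup_\phi\Big|\int\phi\,(1-D^1)\,d\nu_1-\int\phi\,D^1\,d(f_\#\nu_0)\Big|,\tag{3.1}
$$
where $\phi:\mathbb B\to[-1,1]$ is $1$-Lipschitz. This is the largest derivative of $\Phi_{f_\#\nu_0,\nu_1}(D^1)$ when the logit of $D^1$ moves in such a direction. Define $\zeta_0$ symmetrically, and put
$$
\zeta=\zeta_0+\zeta_1,\qquad \ell=\nu_0(f\notin\mathcal X)+\nu_1(g\notin\mathcal X).
$$
The leaked mass $\ell$ is zero for the range-preserving generators of [1].

### 3.3 Standing hypotheses

For $K\ge2$ and $b>0$, we say that $\mathrm H(K,b)$ holds if:

- **(H1) Size.** The $C^3$ norms of $f,g,h,k$ are at most $K$. Also $1/K\le\lambda\le1$, $p+1\le K$ and $\ell<1$.
- **(H2) Coverage.** We have $\nu_i(B(x,r))\ge r^d/K$ for $i=0,1$, $x\in\mathcal X$ and $K^{-b}\le r\le1$.
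- **(H3) Stationarity.** The state is $(K^{-b},p)$-stationary.

By convexity, there is $\vartheta>0$ such that $\mathcal X\cap B(x,r)$ contains a ball of radius $\vartheta r$ whenever $x\in\mathcal X$ and $r\le1$. Hence (H2) holds for large $K$ if the $\nu_i$ have densities bounded below.

Coverage can also be arranged for arbitrary data. Let $\hat\mu_i$ be $\mu_i$ or an empirical measure, and take
$$
\nu_i=(1-\tau)\hat\mu_i+\tau\operatorname{Unif}(\mathcal X).\tag{3.2}
$$
Then (H2) holds for every $b$ once $K\ge C/\tau$.

## 4 Local Recovery of the Quadratic Brenier Maps

### 4.1 Analytic ingredients

**Negligible quantities.** For $q\ge1$, $\mathrm H(K,b)$ implies both $\mathrm H(K^q,b/q)$ and $\mathrm H(K,b/q)$. Replacing $K$ by a fixed power, we may therefore assume in the proofs that $K$ exceeds any given constant depending on $\mathcal X,\mathbb B$.

A quantity is *negligible* if, for each $q$, there is $b=b(q,\mathcal X,\mathbb B)$ such that $\mathrm H(K,b)$ bounds it by $K^{-q}$. For functions, the bound is uniform on $\mathcal X$. We write $A\approx B$ if $A-B$ is negligible. Multiplication by a fixed power of $K$ preserves negligibility.

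**Variations.** Define on $\mathcal X$
$$
\begin{aligned}
R_0&=g(f)-\mathrm{Id},&F_0&=\lambda(f-\mathrm{Id})+\nabla h(f),&M_0&=\lambda I+\nabla^2h(f),\\
R_1&=f(g)-\mathrm{Id},&F_1&=\lambda(g-\mathrm{Id})+\nabla k(g),&M_1&=\lambda I+\nabla^2k(g).
\end{aligned}
$$
For a test pair, put $Y_0=\nabla g(f)U+V(f)$ and $Y_1=\nabla f(g)V+U(g)$. Differentiation gives
$$
\mathcal L'(Z)=\int(F_0\cdot U+2R_0\cdot Y_0)\,d\nu_0+\int(F_1\cdot V+2R_1\cdot Y_1)\,d\nu_1\tag{4.1}
$$
and
$$
\begin{aligned}
\mathcal L''(Z)={}&\int\big(U\cdot M_0U+2|Y_0|^2+2R_0\cdot\nabla^2g(f)[U,U]\big)\,d\nu_0\\
&+\int\big(V\cdot M_1V+2|Y_1|^2+2R_1\cdot\nabla^2f(g)[V,V]\big)\,d\nu_1\\
&+4\int R_0\cdot\nabla V(f)U\,d\nu_0+4\int R_1\cdot\nabla U(g)V\,d\nu_1 .
\end{aligned}\tag{4.2}
$$
Under (H1),
$$
|\nabla^jR_i|+|\nabla^jF_i|\lesssim K^{j+1}\quad\text{on }\mathcal X,\qquad j=0,1,2.\tag{4.3}
$$
The first two lines of (4.2) are $O(K^2\|Z\|_{C^0}^2)$. Only the third contains derivatives of $Z$.

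Let $\chi_{x,r}$ be a smooth cutoff with values in $[0,1]$, equal to one on $B(x,r)$, supported in $B(x,2r)$, and satisfying $|\nabla^j\chi_{x,r}|\lesssim r^{-j}$ for $j\le2$.

**Lemma 4.1 (Localization).** *Let $x\in\mathcal X$ and $0<r\le1$.*

*(a) Every $C^2$ function $\phi$ satisfies*
$$
|\nabla\phi(x)|\lesssim r^{-1}\sup_{\mathcal X\cap B(x,r)}|\phi|+r\sup_{\mathcal X}|\nabla^2\phi|.
$$

*(b) Assume (H2) and $r\ge K^{-b}$. Let $G$ be a Lipschitz field on $\mathcal X$ with $G(x)\ne0$, and let $U=\chi_{x,r}G(x)/|G(x)|$. Then*
$$
|G(x)|\le2r\operatorname{Lip}(G)+Kr^{-d}\Big|\int G\cdot U\,d\nu_i\Big|.
$$

*Proof.* The affine Taylor polynomial of $\phi$ at $x$ is bounded by $\sup_{\mathcal X\cap B(x,r)}|\phi|+r^2\sup_{\mathcal X}|\nabla^2\phi|$ on a ball of radius $\vartheta r$. This bounds its slope and proves (a). For (b), combine (H2) with
$$
\int G\cdot U\,d\nu_i\ge\big(|G(x)|-2r\operatorname{Lip}(G)\big)\int\chi_{x,r}\,d\nu_i .\qquad\square
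$$

By (a), a negligible function whose second derivatives are $O(K^3)$ has negligible first derivatives.

**Lemma 4.2 (Cycle errors create negative curvature).** *The functions $\min\{|R_0|,|\nabla f|\}$ and $\min\{|R_1|,|\nabla g|\}$ are negligible.*

*Proof.* It suffices to show that $\min\{|R_0|,|\nabla f|\}<1/K$ on $\mathcal X$ when $b\ge40d+25$. Replacing $K$ by $K^q$ then gives the first claim, and the second is symmetric.

Suppose that both quantities are at least $1/K$ at some $\bar x\in\mathcal X$. By (H1) and (4.3), there are unit vectors $a,e,e'$ such that
$$
a\cdot R_0\ge\frac1{2K},\qquad e'\cdot\nabla f\,e\ge\frac1{2K}\qquad\text{on }\mathcal X\cap B(\bar x,2K^{-4}).
$$
Choose $x_0,\dots,x_p\in\mathcal X\cap B(\bar x,K^{-4})$ on a segment parallel to $e$, with spacing $K^{-6}$. This is possible because $pK^{-6}\le K^{-5}\le\vartheta K^{-4}$. The images $y_i=f(x_i)$ are then $\frac12K^{-7}$-separated.

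Set $\eta_i=\chi_{x_i,K^{-10}}$ and $\chi_i=\chi_{y_i,K^{-8}}$. Within each family the supports are disjoint. Two further properties hold.

- If $x\in\mathcal X\cap\operatorname{supp}\eta_i$, then $|f(x)-y_i|\le2K^{-9}$. Hence $\chi_i=1$ near $f(x)$.
- If $y\in\mathcal X\cap\operatorname{supp}\chi_j$, then $g(y)$ lies outside the support of every $\eta_i$, because
$$
|g(y)-x_i|\ge|R_0(x_j)|-|g(y)-g(y_j)|-|x_j-x_i|\ge\frac1{2K}-2K^{-7}-K^{-5}.
$$

Let $N=K^{10d+5}$, and define $Z_i=(U_i,V_i)$ by
$$
U_i(x)=-\eta_i(x)\cos(Ne\cdot f(x)+\beta_i)\,e,\qquad V_i(y)=\chi_i(y)\sin(Ne\cdot y+\beta_i)\,a.
$$
Here $\beta_i\in\{0,\pi/2\}$ is chosen so that
$$
\int\eta_i\cos^2(Ne\cdot f+\beta_i)\,d\nu_0\ge\tfrac12\int\eta_i\,d\nu_0\ge\tfrac12K^{-10d-1}.
$$

Let $c$ be any unit vector and $Z=(U,V)=\sum_ic_iZ_i$. Then $\|Z\|_{C^0}\le1$. The second property makes the last integral in (4.2) vanish. The first property gives
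$$
4\int R_0\cdot\nabla V(f)U\,d\nu_0
=-4N\sum_ic_i^2\int(a\cdot R_0)\,\eta_i\cos^2(Ne\cdot f+\beta_i)\,d\nu_0\le-K^3 .
$$
Thus $\mathcal L''(Z)\le-K^3+CK^2\le-1$ for every unit $c$.

On the other hand, $\|Z_i\|_{C^2}^2\lesssim(NK)^4=K^{40d+24}$. Hence (H3) provides a unit $c$ with $\mathcal L''(Z)\ge-C/K$, a contradiction. $\square$

The next two lemmas are proved in Appendices A.1 and A.2.

**Lemma 4.3 (Stability of convex gradients).** *Let $w$ be convex and $C^1$ on $\mathcal X$, with $\nabla w$ everywhere within distance one of $\mathbb B$. If $t>0$ and*
$$
W_1(\nu_0,\mu_0)+W_1((\nabla w)_\#\nu_0,\mu_1)\le t,
$$
*then $\|\nabla w-T^\star\|_{L^2(\mu_0)}\lesssim\Omega(t)$.*

**Lemma 4.4 (Erasing the cycle loss).** *Assume (U). For any Borel maps $f,g:\mathcal X\to\mathcal X$, there are pairs $(f_j,g_j)\in\mathcal F\times\mathcal G$ that converge to $(f,g)$ in $L^2(\mu_0)\times L^2(\mu_1)$ and satisfy $\mathcal C(f_j,g_j)\to0$.*

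Unlike [1, Lemma 4.1], Lemma 4.4 assumes no inverse relation between $f$ and $g$.

### 4.2 Recovery at stationary states

**Theorem 4.5 (OT recovery from stationarity).** *For every $q\ge1$ there is $b=b(q,\mathcal X,\mathbb B)$ such that, for either generator loss, every state satisfying $\mathrm H(K,b)$ has the following properties.*

*(i) On all of $\mathcal X$,*
$$
|g\circ f-\mathrm{Id}|+|f\circ g-\mathrm{Id}|\le K^{-q}\le\lambda^q.
$$

*(ii) There are convex functions $w_0,w_1$ on $\mathcal X$ with $|f-\nabla w_0|+|g-\nabla w_1|\le K^{-q}$.*

*(iii) The endpoints satisfy $W_1(f_\#\nu_0,\nu_1)+W_1(g_\#\nu_1,\nu_0)\le C(\lambda+\zeta+\ell)$.*

*(iv) The maps satisfy*
$$
\|f-T^\star\|_{L^2(\mu_0)}+\|g-S^\star\|_{L^2(\mu_1)}
\le C\,\Omega\big(\lambda+\zeta+\ell+W_1(\nu_0,\mu_0)+W_1(\nu_1,\mu_1)\big).
$$

*The constant $C$ depends only on $\mathcal X$ and $\mathbb B$. In particular, it is independent of $K$ and $p$.*

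*Proof.* The argument has six steps. Throughout, $b$ is taken sufficiently large.

**Step 1: The maps are nearly inverse.** Suppose $|\nabla f(x)|\ge K^{-5}$ at some $x\in\mathcal X$, and let $r=K^{-6}/2$. On $\mathcal X\cap B(x,r)$ we have $|\nabla f|\ge K^{-5}/2$, so $R_0$ is negligible there by Lemma 4.2. Lemma 4.1(a) and (4.3) give
$$
|\nabla g(f(x))\nabla f(x)-I|=|\nabla R_0(x)|\le\tfrac12 .
$$
Consequently,
$$
|\nabla f(x)|\ge\frac1{2K},\qquad|\nabla g(f(x))|\ge\frac1{2K}.\tag{4.4}
$$
Since $\mathcal X$ is connected, either (4.4) holds on all of $\mathcal X$, or $|\nabla f|<K^{-5}$ on all of $\mathcal X$. In the second case we call $f$ *collapsed*. The same alternative holds for $g$.

Because $\ell<1$, some $x^*\in\mathcal X$ has $f(x^*)\in\mathcal X$. If $f$ is not collapsed, then (4.4) at $x^*$ shows that $g$ is not collapsed. The converse is symmetric.

Suppose that both are collapsed. Then $f(\mathcal X)$ and $g(\mathcal X)$ have diameter $O(K^{-5})$. Comparison with $x^*$ gives $|\nabla g(f)|\lesssim K^{-4}$ on $\mathcal X$. The field
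$$
G=F_0+2\nabla g(f)^{\mathsf T}R_0
$$
therefore satisfies
$$
G(x)-G(x')=-\lambda(x-x')+O(K^{-3}),\qquad\operatorname{Lip}(G)\lesssim K^3.\tag{4.5}
$$
If $U$ vanishes on $g(\mathcal X)$, then (4.1) reads $\mathcal L'(U,0)=\int G\cdot U\,d\nu_0$.

Among three fixed distinct points of $\mathcal X$, at least two lie at distance $\gtrsim1$ from $g(\mathcal X)$. At each of these two, Lemma 4.1(b) with $r=K^{-6}$ and (H3) yield
$$
|G|\lesssim K^{-3}+K^{6d+13-b}.
$$
By (4.5), $\lambda\lesssim K^{-3}$, which contradicts $\lambda\ge1/K$. Hence neither map is collapsed, and Lemma 4.2 gives $R_0\approx0$ and $R_1\approx0$. This proves (i).

**Step 2: First-order equations.** Apply Lemma 4.1(b) to $F_0$ with $r=K^{-j}$. By (4.1) and (H3), for $b\ge j$,
$$
\sup_{\mathcal X}|F_0|\lesssim K^{2-j}+K^{1+jd}\Big(K^{2j-b}+K\sup_{\mathcal X}(|R_0|+|R_1|)\Big).
$$
Choosing first $j$ and then $b$ large shows that $F_0\approx0$. Likewise $F_1\approx0$.

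By Lemma 4.1(a), the derivatives of $R_i$ and $F_i$ are also negligible. This means that
$$
\nabla g(f)\nabla f\approx I,\qquad\nabla f(g)\nabla g\approx I,\qquad M_0\nabla f\approx\lambda I,\qquad M_1\nabla g\approx\lambda I.\tag{4.6}
$$
Thus $\nabla f$ and $M_0$ are invertible, with $|(\nabla f)^{-1}|\le2K$ and $|M_0^{-1}|\le2K^2$. It follows that
$$
M_0\approx\lambda\nabla g(f),\qquad\nabla f\approx\lambda M_0^{-1}.\tag{4.7}
$$
The matrix $M_0$ is symmetric, continuous and invertible on the connected set $\mathcal X$. Its number of negative eigenvalues is therefore constant.

**Step 3: Positivity.** Suppose that this number is not zero. Choose $K^{-2}$-separated points $x_0,\dots,x_p\in\mathcal X$, and unit vectors $e_i$ with
$$
e_i\cdot M_0(x_i)e_i\le-\tfrac12K^{-2}.
$$
The points $y_i=f(x_i)$ are $\frac12K^{-3}$-separated, since $g(y_i)\approx x_i$ and $g$ is $K$-Lipschitz on $\mathbb B$. By (4.7) and (H1),
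$$
\lambda\,e_i\cdot\nabla g(y)e_i\le-\tfrac14K^{-2}\qquad\text{for }y\in\mathbb B\cap B(y_i,2K^{-4}).\tag{4.8}
$$
Set
$$
\xi_i=\chi_{y_i,K^{-4}}\,e_i,\qquad Z_i=(\xi_i\circ f,\,-\nabla g\,\xi_i).
$$
The fields $\xi_i$ have disjoint supports, and $\|Z_i\|_{C^2}\lesssim K^{10}$.

For a unit vector $c$, put $\xi=\sum_ic_i\xi_i$ and $Z=(U,V)=\sum_ic_iZ_i$. Then
$$
Y_0=0,\qquad Y_1(y)=\xi(y+R_1(y))-\xi(y)-\nabla R_1(y)\xi(y)\approx0 .
$$
All terms of (4.2) containing $R_0$ or $R_1$ are negligible as well. By (4.6) and (4.7),
$$
U\cdot M_0U\approx\lambda(\xi\cdot\nabla g\,\xi)\circ f,\qquad V\cdot M_1V\approx\lambda\,\xi\cdot\nabla g\,\xi .
$$
Using (4.8) and (H2), we obtain, uniformly in $c$,
$$
\begin{aligned}
\mathcal L''(Z)&\approx\lambda\int\xi\cdot\nabla g\,\xi\;d(f_\#\nu_0+\nu_1)\\
&\le-\tfrac14K^{-2}\sum_ic_i^2\,\nu_0(B(x_i,K^{-5}))\le-\tfrac14K^{-5d-3}.
\end{aligned}
$$
This contradicts (H3). Hence $M_0$ is positive definite on $\mathcal X$.

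**Step 4: Convex potentials.** Fix $\bar x\in\mathcal X$, write $x_t=\bar x+t(x-\bar x)$, and define
$$
w_0(x)=\int_0^1f(x_t)\cdot(x-\bar x)\,dt .
$$
By (4.7), the antisymmetric part of $\nabla f$ is negligible. Therefore
$$
\nabla w_0(x)-f(x)=\int_0^1t\,\big(\nabla f(x_t)^{\mathsf T}-\nabla f(x_t)\big)(x-\bar x)\,dt\approx0 .
$$
The second derivatives of $\nabla w_0-f$ are $O(K)$. Lemma 4.1(a) thus gives
$$
\nabla^2w_0\approx\nabla f\approx\lambda M_0^{-1}\succeq\tfrac12K^{-2}I,
$$
where we used $0\prec M_0\preceq2KI$. Hence $w_0$ is convex. The symmetric argument produces $w_1$ and proves (ii).

**Step 5: Endpoint matching.** The function
$$
x\longmapsto h(f(x))+\lambda\big(\tfrac12|f(x)|^2-x\cdot f(x)\big)
$$
has gradient $(\nabla f)^{\mathsf T}F_0-\lambda f$. Since $F_0\approx0$ and $f(\mathcal X)\subset\mathbb B$, the oscillation of $h$ on $f(\mathcal X)$ is $O(\lambda)$, with a constant independent of $K$.

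Let $S=\{y\in\mathcal X:g(y)\in\mathcal X\}$. For $y\in S$ we have $h(y)\approx h(f(g(y)))$ and $f(g(y))\in f(\mathcal X)$. For both losses, $D^1$ is a $2$-Lipschitz function of $h$. Hence there is $\bar D\in(0,1)$ such that
$$
|D^1-\bar D|\lesssim\lambda\qquad\text{on }f(\mathcal X)\cup S.
$$
Since $\nu_1(S)\ge1-\ell$, every $\phi$ admitted in (3.1) satisfies
$$
\Big|(1-\bar D)\int\phi\,d\nu_1-\bar D\int\phi\,d(f_\#\nu_0)\Big|\lesssim\lambda+\zeta+\ell .
$$
The choice $\phi=1$ bounds $|1-2\bar D|$ by the same quantity, so we may replace $\bar D$ by $1/2$. Kantorovich–Rubinstein duality on $\mathbb B$ and the symmetric argument prove (iii).

**Step 6: Forward and reverse recovery.** By (ii) and (iii),
$$
W_1((\nabla w_0)_\#\nu_0,\mu_1)\lesssim\lambda+\zeta+\ell+W_1(\nu_1,\mu_1).
$$
Apply Lemma 4.3 to $w_0$, and then to $w_1$ with the marginals exchanged. Since $\Omega(Ct)\le C^{1/4}\Omega(t)$ for $C\ge1$, and $K^{-q}\le\lambda\le\Omega(\lambda)$, this proves (iv). $\square$

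Part (iv) is an out-of-sample bound. Take the laws (3.2) with $n$ samples from each marginal, and assume bounded densities and $d\ge3$. Since $\mathbb E\,W_1(\hat\mu_i,\mu_i)\lesssim n^{-1/d}$ [17], the error is
$$
O_{\mathbb P}\big((\lambda+\zeta+\ell+\tau+n^{-1/d})^{1/4}\big),
$$
simultaneously over all states satisfying the hypotheses. We do not claim that this sample rate is optimal.

Because Proposition 5.1 shows that exact minimizers can fail to exist, we verify that our own hypotheses can be met. The proof is in Appendix A.3.

**Proposition 4.6 (Existence of stationary states).** *For every $\varepsilon>0$ there are $\alpha,L>0$ with the following property. If $0<\lambda\le\alpha$ and $W_1(\nu_i,\mu_i)\le\alpha$ for $i=0,1$, then there is a $(0,0)$-stationary state with $\zeta+\ell\le\varepsilon$ for which $f,g,h,k$ have $C^3$ norms at most $L$. For every $\sigma>0$, there is also a $(\sigma,0)$-stationary state with these bounds whose generators and logits are finite $\tanh$ networks.*

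Together with (3.2), this shows that for every pair $\mu_0,\mu_1$ there are finite networks satisfying $\mathrm H(K,b)$ for which the right side of (iv) is arbitrarily small.

### 4.3 Recovery at local minimizers of the population objective

We now drop smoothness and coverage and return to $\mathcal E=\mathcal E_{\lambda,m}$. For $(f,g)\in\mathcal F\times\mathcal G$, define the largest available local improvement
$$
\Delta_r(f,g)=\mathcal E(f,g)-\inf\mathcal E(f',g').
$$
The infimum runs over $(f',g')\in\mathcal F\times\mathcal G$ with $\|f'-f\|^2_{L^2(\mu_0)}+\|g'-g\|^2_{L^2(\mu_1)}\le r^2$.

**Theorem 4.7 (OT recovery from local minimality).** *Assume (U). For all $\lambda>0$, $m\ge1$, $0<r\le\mathsf d$ and $(f,g)\in\mathcal F\times\mathcal G$,*
$$
\mathcal C(f,g)\le\Delta_r(f,g),\qquad
\mathcal E(f,g)-\inf_{\mathcal F\times\mathcal G}\mathcal E\le\frac{2\mathsf d^2}{r^2}\,\Delta_r(f,g).\tag{4.9}
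$$
*Moreover, for every $\varepsilon>0$ there are $M$ and $\alpha>0$, independent of $r$, such that $m\ge M$, $\lambda\le\alpha$ and $\Delta_r(f,g)\le\alpha\lambda r^2$ imply*
$$
\|f-T^\star\|_{L^2(\mu_0)}+\|g-S^\star\|_{L^2(\mu_1)}<\varepsilon .
$$

*Proof.* **Step 1: Relaxation.** Let $\mathcal E^0=\lambda\mathcal A+\widehat{\mathcal B}_m$. By (F1), it is $L^2$-continuous on Borel $\mathcal X$-valued pairs. Lemma 4.4 gives
$$
E:=\inf_{\mathcal F\times\mathcal G}\mathcal E=\inf_{\text{Borel pairs}}\mathcal E^0\le\mathcal E^0(T^\star,S^\star)=\lambda W^2.\tag{4.10}
$$

**Step 2: Mixing on thin stripes.** Fix a Borel pair $(f',g')$ and $0<s<r^2/(2\mathsf d^2)$. Let $S_n$ be the set of points whose first coordinate, multiplied by $n$, has fractional part below $s$. Let $(f_n,g_n)$ equal $(f',g')$ on $S_n$ and $(f,g)$ elsewhere.

The indicators of $S_n$ converge to $s$ weak-$*$ in $L^\infty$. Hence the action and both pushforward measures converge to the corresponding convex combinations with weights $1-s$ and $s$. The squared distance from $(f_n,g_n)$ to $(f,g)$ has limit at most $2s\mathsf d^2<r^2$.

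The function $\widehat{\operatorname{JSD}}_m$ is convex, as a supremum of affine functions. Applying Lemma 4.4 to $(f_n,g_n)$ and then (F1), we get
$$
\mathcal E(f,g)-\Delta_r\le\lim_n\mathcal E^0(f_n,g_n)\le(1-s)\,\mathcal E^0(f,g)+s\,\mathcal E^0(f',g').
$$
Minimizing over $(f',g')$ yields
$$
\Delta_r\ge\mathcal C(f,g)+s\big(\mathcal E^0(f,g)-E\big).
$$
Both terms are nonnegative and $s<1$. Letting $s\uparrow r^2/(2\mathsf d^2)$ proves (4.9).

**Step 3: Recovery.** Consider any sequence satisfying the hypotheses with $m_j\to\infty$ and $\alpha_j\to0$. By (4.9) and (4.10),
$$
\mathcal E_{\lambda_j,m_j}(f_j,g_j)\le\lambda_j(W^2+2\mathsf d^2\alpha_j).
$$
By (F2), both pushforwards converge to their targets. Each half of the action therefore has lower limit at least $W^2/2$. Their sum has upper limit at most $W^2$, so each half converges to $W^2/2$. Now (F3) gives $(f_j,g_j)\to(T^\star,S^\star)$. The existence of $M$ and $\alpha$ follows by contradiction. $\square$

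A global minimizer has $\Delta_r=0$. For the classes constructed in [1], Theorem 4.7 thus contains their recovery theorem, with cycle loss exactly zero.

### 4.4 Finite networks & alternating updates

Let $\theta$ collect the generator parameters, and let $\omega\in\mathbb R^p$ collect the parameters of both discriminators. Assume that the networks are smooth, and that the generators and logits have linear output layers.

A change $a$ of the generator output weights changes $(f,g)$ by a pair $Z_a$ that is linear in $a$. We say that the generators have *resolution $s$* if every test pair with $\|Z\|_{C^2}\le1$ is within $s$ of some $Z_a$ in $C^1$. The discriminators have *resolution $s'$* if, for each of them, the span of its last-layer features approximates every $\phi$ in (3.1) within $s'$, uniformly on $\mathbb B$.

One-hidden-layer $\tanh$ networks are dense in $C^j$ on compact sets [16]. By the Arzelà–Ascoli theorem, any positive resolution is therefore achieved by finitely many features. These can be appended with zero output weights, without changing the state.

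At fixed $\lambda$, the full-gradient form of the algorithm of [1] is
$$
\omega^+=\omega+\eta_D\nabla_\omega\mathcal V(\theta,\omega),\qquad
\theta^+=\theta-\eta_G\nabla_\theta\mathcal L(\theta,\omega^+),\tag{4.11}
$$
where $\mathcal V=\Phi_{f_\#\nu_0,\nu_1}(D^1)+\Phi_{g_\#\nu_1,\nu_0}(D^0)$ and $\eta_D,\eta_G>0$.

For the minimax loss, both updates use the single function $\mathcal J=\lambda\mathcal A+\mathcal C+\mathcal V$, computed with $\nu_0,\nu_1$.

**Corollary 4.8 (No spurious stable equilibria).** *For each $q\ge1$ there is $b=b(q,\mathcal X,\mathbb B)$ with the following property. Consider a fixed point of (4.11) that defines a state satisfying (H1) and (H2), with generator resolution $K^{-b}$ and discriminator resolution $s'$. Suppose that one of the following holds.*

*(a) For either loss, $\theta$ is a local minimizer of $\mathcal L(\cdot,\omega)$.*

*(b) For the minimax loss, $\nabla^2_{\omega\omega}\mathcal J$ is invertible, and $\theta$ locally minimizes $\theta'\mapsto\mathcal J(\theta',\omega(\theta'))$, where $\omega(\theta')$ is the nearby critical point of $\mathcal J(\theta',\cdot)$.*

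*(c) For the minimax loss, the Jacobian of (4.11) has no real eigenvalue greater than one.*

*Then the conclusions of Theorem 4.5 hold, with $\zeta\le2s'$.*

*Proof.* At a fixed point, the expression in (3.1) vanishes on the feature span. Hence $\zeta\le2s'$.

We next show that $A=\nabla^2_{\theta\theta}\mathcal L$ has at most $p$ negative eigenvalues. This is immediate in case (a). For the other cases, write $B=\nabla^2_{\theta\omega}\mathcal J$ and $H=\nabla^2_{\omega\omega}\mathcal J$.

In case (b), $A-BH^{-1}B^{\mathsf T}\succeq0$. Thus $A$ is nonnegative on $\ker B^{\mathsf T}$, which has codimension at most $p$.

In case (c), we count the inertia of a symmetric matrix family. A vector $(a,a')$ is an eigenvector of the Jacobian with eigenvalue $z>1$ exactly when $(a,\sqrt z\,a')$ is a nonzero element of the kernel of
$$
H_z=\begin{pmatrix}A+\frac{z-1}{\eta_G}I&\sqrt z\,B\\[2pt]\sqrt z\,B^{\mathsf T}&H-\frac{z-1}{\eta_D}I\end{pmatrix}.
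$$
Hence $H_z$ is invertible for all $z>1$, and its number of negative eigenvalues is constant. Dividing by $z$ and letting $z\to\infty$ shows that this number is $p$. The upper-left block therefore has at most $p$ negative eigenvalues. Letting $z\downarrow1$ proves the claim.

It remains to verify (H3). Take test pairs $Z_0,\dots,Z_p$ in the $C^2$ unit ball, and choose $a_i$ with $\|Z_i-Z_{a_i}\|_{C^1}\le K^{-b}$. Some unit vector $c$ makes $a=\sum_ic_ia_i$ orthogonal to the negative eigenspace of $A$. Then $\mathcal L''(Z_a)=a\cdot Aa\ge0$.

For $Z=\sum_ic_iZ_i$, formula (4.2) and $p+1\le K$ give
$$
|\mathcal L''(Z)-\mathcal L''(Z_a)|\lesssim K^2\|Z-Z_a\|_{C^1}\|Z+Z_a\|_{C^1}\lesssim K^{3-b}.
$$
Also $\mathcal L'(Z_{a_i})=0$, so (4.1) gives $|\mathcal L'(Z_i)|\lesssim K^{2-b}$. The state is therefore $(CK^{3-b},p)$-stationary, and Theorem 4.5 applies for large $b$. $\square$

Thus, under these hypotheses and the minimax loss, every fixed point that violates bound (iv) is linearly unstable, whatever the step sizes.

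## 5 Structural Roles of Cycle Consistency, Curvature, & Coverage

### 5.1 Cycle consistency prevents attainment

By (4.10), an exact minimizer must solve two independent one-directional problems. By (4.9), their solutions must also be exact inverses. For positive densities these requirements conflict.

**Proposition 5.1 (Non-attainment).** *Assume (U). Let $\rho_0,\rho_1>0$ almost everywhere on $\mathcal X$, with $\mu_0\ne\mu_1$. If $0<\lambda<(\log2)/\mathsf d^2$, then $\mathcal E_{\lambda,m}$ attains its infimum on $\mathcal F\times\mathcal G$ for at most finitely many $m$.*

*Proof.* Suppose that minimizers $(f_m,g_m)$ exist along a sequence $m\to\infty$. Put $P_m=(f_m)_\#\mu_0$ and $Q_m=(g_m)_\#\mu_1$.

**Step 1: Common potentials.** By (4.9) and continuity, $f_m\circ g_m=\mathrm{Id}$ on $\mathcal X$. By (4.10), $f_m$ is optimal from $\mu_0$ to $P_m$, and $P_m$ minimizes
$$
\tfrac\lambda2W_2^2(\mu_0,\cdot)+\widehat{\operatorname{JSD}}_m(\cdot,\mu_1)
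$$
over probability measures on $\mathcal X$. The symmetric statement holds for $Q_m$.

Let $(\varphi_m,\psi_m)$ be conjugate Kantorovich potentials on $\mathcal X$ for $(\mu_0,P_m)$ and the cost $\frac12|x-y|^2$, normalized by $\min\varphi_m=0$. The dual constraint is tight on the whole graph of $f_m$. This graph contains every point $(g_m(y),y)$, so the same potentials are optimal for $(Q_m,\mu_1)$.

Along a subsequence, the potentials converge uniformly to a pair $(\varphi,\psi)$, and the measures converge weakly to $P$ and $Q$. The limit pair is optimal for both $(\mu_0,P)$ and $(Q,\mu_1)$. The continuous functions $\widehat{\operatorname{JSD}}_m$ increase to $\operatorname{JSD}$, so $P$ minimizes $\frac\lambda2W_2^2(\mu_0,\cdot)+\operatorname{JSD}(\cdot,\mu_1)$.

**Step 2: The limiting marginals.** For any probability measure $P'$ on $\mathcal X$, let $P_t=(1-t)P+tP'$, and let $\psi_t$ be the normalized second potential for $(\mu_0,P_t)$. Duality gives
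$$
\tfrac12W_2^2(\mu_0,P_t)-\tfrac12W_2^2(\mu_0,P)\le t\int\psi_t\,d(P'-P).
$$
Since $\rho_0>0$, normalized potentials are unique. By compactness, $\psi_t\to\psi$ uniformly as $t\to0$. Convexity of $\operatorname{JSD}$ now shows that $P$ minimizes
$$
P'\longmapsto\lambda\int\psi\,dP'+\operatorname{JSD}(P',\mu_1).
$$

The oscillation of $\psi$ is at most $\mathsf d^2/2$, so the maximum of $e^{-2\lambda\psi}$ is less than twice its minimum. The intermediate value theorem gives $\kappa_1>0$ such that
$$
D^1:=1-\kappa_1e^{-2\lambda\psi}\in(0,1),\qquad\int\frac{1-D^1}{D^1}\,d\mu_1=1.
$$
The quantity $\lambda\int\psi\,dP'+\Phi_{P',\mu_1}(D^1)$ does not depend on $P'$. Also $\operatorname{JSD}(P',\mu_1)\ge\Phi_{P',\mu_1}(D^1)$, with equality exactly when $P'=\frac{1-D^1}{D^1}\mu_1$. With the symmetric argument for $Q$, we conclude that
$$
P=\frac{1-D^1}{D^1}\,\mu_1,\qquad Q=\frac{1-D^0}{D^0}\,\mu_0,\qquad D^0=1-\kappa_0e^{-2\lambda\varphi}.
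$$

**Step 3: Contradiction.** The map $T=\mathrm{Id}-\nabla\varphi$ sends $\mu_0$ to $P$ and $Q$ to $\mu_1$. It is injective outside a null set because $P$ is absolutely continuous. Hence
$$
\frac{dQ}{d\mu_0}(x)\,\frac{dP}{d\mu_1}(T(x))=1,
$$
which is equivalent to $D^0(x)+D^1(T(x))=1$. By continuity, every $(x,y)$ in the support of $(\mathrm{Id},T)_\#\mu_0$ satisfies
$$
D^0(x)\big(1-D^0(x)\big)=\kappa_0\kappa_1e^{-\lambda|x-y|^2}.\tag{5.1}
$$
This support projects onto $\mathcal X$.

Let $\bar x$ minimize $\varphi$, and take $(\bar x,y)$ in the support. Since $\varphi(y)+\psi(y)\le0$, we have $\varphi(y)\le\varphi(\bar x)-\frac12|\bar x-y|^2$. Thus $y=\bar x$. By (5.1), $D^0(1-D^0)$ is maximal at $\bar x$.

Because $Q$ has mass one and $\mathcal X$ is connected, $D^0$ takes the value $1/2$ somewhere. Hence $D^0(\bar x)=1/2$. But $D^0$ is minimal at $\bar x$, so the unit mass of $Q$ forces $D^0\equiv1/2$. Then $\varphi$ is constant, $T=\mathrm{Id}$ and $\mu_1=Q=\mu_0$, a contradiction. $\square$

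The proposition does not affect the proof in [1], and it does not concern smaller generator classes, where a minimum may exist. It shows that the attainment hypothesis fails for the dense classes constructed there.

### 5.2 Three obstructions to local recovery

In the following examples, $\mathcal X$ is the unit ball and $\mu_0=\mu_1=\nu_0=\nu_1$, so $T^\star=\mathrm{Id}$. We take $f=g$ and $h=k$. In each case $\ell=0$ and $\zeta=O(\lambda)$, yet the error does not tend to zero with $\lambda$.

**Without the curvature condition.** Take the uniform law and $f=-\mathrm{Id}$. Let $h(y)=h_*-\lambda|y|^2$ on $\mathbb B$, where $h_*$ corresponds to $D=1/2$. Then $F_i=R_i=0$, so $\mathcal L'=0$. First-order stationarity is therefore insufficient.

**Without the cycle term.** Take the uniform law and $f=\frac12\mathrm{Id}$. The optimal discriminator equals $1/(1+2^d)$ on $\frac12\mathcal X$ and one elsewhere. Choose a smooth $D^1$ within $O(\lambda)$ of it in $L^1$, with $h(y)=\mathrm{const}+\frac\lambda2|y|^2$ on $\frac12\mathcal X$. Then $F_i=0$ and $M_i=2\lambda I$. The loss without its cycle term is exactly second-order stationary, although $f$ misses at least half of the target mass.

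**Without coverage.** Take the uniform law on the two balls $B(\pm e/2,1/4)$, where $|e|=1$. Let $f$ exchange them by translations, and extend it smoothly with values in $\mathcal X$. Choose $h=h_*+O(\lambda)$, affine near each ball, so that $F_i=0$ there. On the supports, $R_i=0$ and $M_i=\lambda I$. The state is $(0,0)$-stationary.

### 5.3 Takeaway

Cycle consistency does more than regularize the inverse map. Together with a weak curvature condition and coverage of the domain, it makes local information sufficient to certify the Brenier pair.

Some questions remain open. We do not prove that training converges, that the network derivatives stay bounded during training, or that exact stable fixed points exist. Proposition 4.6 provides states with a small discriminator residual, which is all that Theorem 4.5 needs. The exponent $b$ depends on the dimension and has not been optimized. Nonsmooth networks are covered by Theorem 4.7 only.

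## Appendix A: Proofs

### A.1 Proof of Lemma 4.3

We may assume $t\le1$. Extend $w$ to $\mathbb R^d$ as the supremum of its tangent planes at points of $\mathcal X$. Let $\mathbb B'$ be the closed unit neighborhood of $\mathbb B$, and set
$$
\tilde w(y)=\max_{x\in\mathbb B'}\{x\cdot y-w(x)\},\qquad\Gamma(x,y)=w(x)+\tilde w(y)-x\cdot y.
$$
The functions $w,\tilde w,u,v$ all have Lipschitz constant $O(1)$.

Let $P=(\nabla w)_\#\nu_0$. Since $\Gamma(x,\nabla w(x))=0$ on $\mathcal X$, (2.1) gives
$$
\int(w-u)\,d\nu_0+\int(\tilde w-v)\,dP\le0 .
$$
Replacing $(\nu_0,P)$ by $(\mu_0,\mu_1)$ changes the left side by $O(t)$. Therefore
$$
\int\Gamma(x,T^\star(x))\,d\mu_0=\int(w-u)\,d\mu_0+\int(\tilde w-v)\,d\mu_1\lesssim t.
$$

For $0<s\le1$ and a coordinate vector $e$, let
$$
\delta_e(x)=w(x+se)+w(x-se)-2w(x)\ge0.
$$
Testing the definition of $\tilde w$ at $x\pm se$ and using convexity gives, for $x\in\mathcal X$,
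$$
s\,|e\cdot(y-\nabla w(x))|\le\Gamma(x,y)+\delta_e(x).
$$
Along each line parallel to $e$, the integral of $\delta_e$ equals $s^2$ times the total increase of the slope of $w$. Hence $\int_{\mathcal X}\delta_e\,dx\lesssim s^2$.

Integrate over $\{\rho_0\le M\}$ with $y=T^\star(x)$, and sum over $e$. Since $|T^\star-\nabla w|\lesssim1$, we obtain
$$
\|T^\star-\nabla w\|_{L^2(\mu_0)}^2\lesssim\frac ts+Ms+\mu_0(\rho_0>M).
$$
Choose $s=\sqrt{t/M}$ and minimize over $M\ge1$. $\square$

### A.2 Proof of Lemma 4.4

Continuous $\mathcal X$-valued maps are $L^2$-dense, by approximation followed by projection onto $\mathcal X$. We may therefore assume that $f$ and $g$ are continuous.

Fix $\varepsilon>0$ and a finite $\varepsilon$-net $\mathcal N\subset\operatorname{int}\mathcal X$ of $\mathcal X$. By absolute continuity, there are finitely many disjoint closed cubes $Q_i\subset\mathcal X\setminus\mathcal N$ whose union has mass at least $1-\varepsilon$ under both measures, and on each of which $f$ and $g$ oscillate by at most $\varepsilon$.

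Near the points of $\mathcal N$, choose small closed cubes $A_i,B_i\subset\mathcal X$, disjoint from one another and from all $Q_j$. We can arrange that every point of $A_i$ is within $3\varepsilon$ of every point of $f(Q_i)$, and likewise for $B_i$ and $g(Q_i)$.

Let $\tilde f$ map $Q_i$ onto $A_i$, and $B_i$ onto $Q_i$, by affine bijections. Define $\tilde g$ on $A_i$ and $Q_i$ by the inverse bijections. Extend both to continuous self-maps of $\mathcal X$ by Tietze's theorem and projection.

On $\bigcup_iQ_i$, both cycle residuals vanish, and both maps have changed by at most $3\varepsilon$. Hence $\mathcal C(\tilde f,\tilde g)\le2\mathsf d^2\varepsilon$, and each squared $L^2$ error is at most $9\varepsilon^2+\mathsf d^2\varepsilon$. Finally, $\mathcal C$ is continuous under uniform convergence of continuous maps, so (U) completes the proof. $\square$

### A.3 Proof of Proposition 4.6

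**The generators.** Let $u_\delta$ be the sum of $\frac\delta2|x|^2$ and a mollification of $u$ at scale $\delta^2$. This function is smooth and strongly convex. Let $v_\delta$ be its Legendre transform. Then $f=\nabla u_\delta$ and $g=\nabla v_\delta$ are mutually inverse smooth diffeomorphisms of $\mathbb R^d$.

By (2.1), $f(x)\in\mathcal X+\delta x$. Also $f\to\nabla u$ at every point where $u$ is differentiable.

For $y\in\mathcal X$, choose $x_y\in\mathcal X$ with $u(x_y)+v(y)=x_y\cdot y$. Since $g(y)$ minimizes $u_\delta(x)-x\cdot y$,
$$
\big[u(g(y))+v(y)-g(y)\cdot y\big]+\tfrac\delta2|g(y)|^2\le\tfrac\delta2|x_y|^2+C\delta^2 .
$$
The bracket is nonnegative by (2.1). Thus $|g(y)|^2\le|x_y|^2+2C\delta$, and the bracket tends to zero. If $y$ is an interior point at which $v$ is differentiable, (2.1) then forces every limit point of $g(y)$ to equal $\nabla v(y)$.

It follows that $f$ and $g$ map $\mathcal X$ into $\operatorname{int}\mathbb B$ for small $\delta$, and that they converge almost everywhere to $T^\star$ and $S^\star$. These limits take values in $\operatorname{int}\mathcal X$ almost everywhere. Hence
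$$
W_1(f_\#\nu_0,\nu_1)+W_1(g_\#\nu_1,\nu_0)+\nu_0(f\notin\operatorname{int}\mathcal X)+\nu_1(g\notin\operatorname{int}\mathcal X)\tag{A.1}
$$
is as small as desired when $\nu_i=\mu_i$ and $\delta$ is small. Fix such a $\delta$. By the Portmanteau theorem, (A.1) remains small when $W_1(\nu_i,\mu_i)\le\alpha$ and $\alpha$ is small.

**The discriminators.** Let $h_*$ be the value of $h$ corresponding to $D=1/2$. Near $\mathbb B$, set
$$
h=h_*+\lambda\big(v_\delta-\tfrac12|\cdot|^2\big),\qquad k=h_*+\lambda\big(u_\delta-\tfrac12|\cdot|^2\big),
$$
and cut off the perturbations farther away. For small $\lambda$, this defines discriminators $D^i=\frac12+O_\delta(\lambda)$. The $C^3$ norms are bounded independently of $\lambda$ and $\nu_i$.

By (3.1), $\zeta+\ell$ is at most a constant times (A.1), plus $O_\delta(\lambda)$. We can make this bound at most $\varepsilon/2$.

For this state, $R_i=F_i=0$, while $M_0=\lambda\nabla^2v_\delta(f)$ and $M_1=\lambda\nabla^2u_\delta(g)$ are positive definite. Formulas (4.1) and (4.2) give $\mathcal L'=0$ and $\mathcal L''\ge0$.

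**Finite networks.** Approximate $f$, $g$ and the two logits in $C^3(\mathbb B)$ by $\tanh$ networks [16]. The expressions (4.1) and (4.2) converge uniformly over $\|Z\|_{C^2}\le1$, and $\zeta$ converges. The range condition persists, and the upper limit of $\ell$ is at most the sum of the last two terms of (A.1). A sufficiently close approximation therefore has all the stated properties. $\square$
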